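\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=70pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TEST}{\textsc{Testing Quadratic M${}_2$-Representability}}
\newcommand{\WTEST}{\textsc{Testing Weakly Quadratic M${}_2$-Representability}}
\newcommand{\DECOMP}{\textsc{Decomposition}}
\newcommand{\LAM}{\textsc{Laminarization}}
\newcommand{\COL}{\textsc{Coloring}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
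\newtheorem{remark}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Recognizing quadratic M${}_2$-representable binary VCSPs\\ in optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary VCSP asks for a minimizer of a sum of unary and binary cost functions over finite domains.
Hirai, Iwamasa, Murota, and \v{Z}ivn\'y gave an $O(n^4)$-time algorithm, where $n$ is the total size of the domains, that writes a finite-valued instance as the sum of two quadratic M-convex functions whenever this is possible.

We solve the same problem in $O(n^2)$ time, which is optimal.
We also remove a restriction on the summands, whose effective domains had to be given by a cardinality constraint and forbidden pairs.
Allowing arbitrary matroids as effective domains yields a strictly larger class of instances.
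We characterize this class and recognize it, again in $O(n^2)$ time.
Its instances with $r$ variables can be minimized in $O(n^2+rn\log n)$ time.
\end{abstract}

\section{Introduction}

The {\it valued constraint satisfaction problem (VCSP)} is NP-hard even if all cost functions have arity at most two.
A tractable class of instances is therefore most useful when membership in it can be tested quickly.
This paper concerns the classes that owe their tractability to M-convex intersection.
Let $D_1,\dots,D_r$ ($r\ge2$) be finite sets with $n_p:=|D_p|\ge 2$, and let $n:=\sum_p n_p$.
A (finite-valued) {\it binary VCSP} is the following problem.
\begin{description}
\item[Given:] Functions $F_p:D_p\to\R$ ($1\le p\le r$) and $F_{pq}:D_p\times D_q\to\R$ ($1\le p<q\le r$).
\item[Problem:] Minimize $F(X_1,\dots,X_r):=\sum_p F_p(X_p)+\sum_{p<q}F_{pq}(X_p,X_q)$.
\end{description}
Identify the domains with the {\it blocks} $A_1,\dots,A_r$ of a partition of $[n]:=\{1,\dots,n\}$.
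Assignments then correspond to the points of
$U:=\{x\in\{0,1\}^n\mid \sum_{i\in A_p}x_i=1\ (p\in[r])\}$,
and $F$ corresponds to
\begin{equation}\label{eq:f}
f(x):=\sum_{i<j}a_{ij}x_ix_j+\sum_i a_ix_i\quad(x\in U),\qquad f(x):=+\infty\quad(x\notin U).
\end{equation}
Here $a_i:=F_p(i)$ and $a_{ij}=a_{ji}:=F_{pq}(i,j)$ for $i\in A_p$ and $j\in A_q$ with $p<q$, and $a_{ij}:=0$ within a block.

A function $g:\{0,1\}^n\to\R\cup\{+\infty\}$ with nonempty effective domain $\dom g$ is {\it M-convex}~\cite{Mur} if, whenever $x,y\in\dom g$ and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies
\[
g(x)+g(y)\ge g(x-\chi_i+\chi_j)+g(y+\chi_i-\chi_j),
\]
where $\chi_i$ denotes a unit vector.
In that case $\dom g$ is the base family of a matroid.
A sum of two M-convex functions can be minimized in polynomial time once the summands are known.

Hirai, Iwamasa, Murota, and \v{Z}ivn\'y~\cite{HIMZ} studied the problem of finding such summands for $f$.
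In their sense, a function is {\it quadratic} if it equals $\sum_{i<j}a'_{ij}x_ix_j+\sum_i a'_ix_i$ when $\sum_ix_i=r$ and $+\infty$ otherwise, where $a'_{ij}\in\R\cup\{+\infty\}$ and $a'_i\in\R$.
The instance $F$ is {\it quadratic M${}_2$-representable} if $f$ is the sum of two quadratic M-convex functions.
\begin{description}
\item[\underline{\TEST}]
\item[Given:] The cost functions of $F$.
\item[Problem:] Find quadratic M-convex $f_1,f_2$ with $f=f_1+f_2$, or report that none exist.
\end{description}
Their main theorem~\cite[Theorem~1.1]{HIMZ} solves this problem in $O(n^4)$ time, and we know of no better published bound.
Our first result determines its complexity.

\begin{thm}\label{thm:main}
There is a deterministic $O(n^2)$-time algorithm for \TEST.
Every deterministic algorithm for it needs $\Omega(n^2)$ time, even if all domains are Boolean.
\end{thm}

The running time is linear in the input size whenever no domain has more than, say, $n/2$ elements.

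The above notion of a quadratic function restricts the effective domain as well as the degree.
For example, it cannot in general express a constraint $\sum_{i\in X}x_i=2$.
Call a function {\it weakly quadratic} if it agrees on its effective domain with a real polynomial of degree at most two.
The domain of a weakly quadratic M-convex function may be any matroid.
Define {\it weakly quadratic M${}_2$-representability}, and the problem \WTEST, by allowing such summands.

\begin{thm}\label{thm:weak}
The weakly quadratic M${}_2$-representable instances form a strictly larger class than the quadratic M${}_2$-representable ones.
Both assertions of Theorem~\ref{thm:main} hold for \WTEST.
\end{thm}

Each summand is returned as a polynomial together with linear equations that define its domain.
The next corollary improves both the class and the $O(n^4)$ bound of~\cite[Corollary~1.2]{HIMZ}.

\begin{cor}\label{cor:min}
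Given only its cost functions, a weakly quadratic M${}_2$-representable instance can be minimized in $O(n^2+rn\log n)$ time.
\end{cor}

We do not settle the testing problem for completely arbitrary M-convex summands.
Remark~\ref{rem:open} shows that they give a still larger class.

\paragraph{Overview.}
The representation theorem of~\cite{HIMZ} can be read as follows: $F$ is quadratic M${}_2$-representable exactly when its normalized coefficients are the signed lengths of the overlaps of certain paths in a tree.
As in~\cite{HIMZ}, we first find the edges of this tree (\DECOMP) and then assemble them (\LAM).
These steps take $O(rn^2)$ and $O(n^4)$ time there, and we replace both algorithms.

For \DECOMP\ we use divide and conquer on the blocks.
Merging two halves amounts to solving $O(n)$ triangular linear systems.
Each of them is a problem about potentials on a tree, and takes only $O(n)$ time.

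For \LAM\ we use graph realization.
This does not suffice by itself, because the paths of one block must all {\it start} at one vertex.
A small gadget forces them either all to start or all to end at one vertex.
We then repair the blocks of the second kind by reversing triconnected components.

For Theorem~\ref{thm:weak} we show that the biconnected components of the interaction graph of $F$ must be distributed between the two summands.
The admissible distributions are the proper 2-colorings of a conflict graph (\COL).

\paragraph{Application to quadratic pseudo-Boolean function minimization.}
For a quadratic pseudo-Boolean function of $r$ variables we have $n=2r$.
Membership in the tractable class of~\cite{HIMZ} is thus decided in $O(r^2)$ time, the time needed to read the coefficient matrix.
Members are minimized in $O(r^2\log r)$ time.

\paragraph{Related works.}
\begin{itemize}
\item Cooper and \v{Z}ivn\'y introduced the joint winner property~\cite{CZ11}, which was linked to M-convex intersection in~\cite{IMZ}.
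They also minimized cross-free convex instances by network flows when a representation is given~\cite{CZ12}.
Corollary~\ref{cor:min} uses a network of the same kind.
\item Hirai and Murota~\cite{HM} related quadratic M-convex functions to tree metrics.
Iwamasa~\cite{Iwa} tested a single quadratic function for M-convexity in $O(n^2)$ time under a regularity condition.
Hirai and Iwamasa~\cite{HI} applied the $O(n^4)$-time algorithm for \LAM\ to quartet systems.
\item The idea of obtaining a multiple overlap as a minimum of pairwise overlaps (Lemma~\ref{lem:meet}) underlies the composition operation of~\cite{HIMZ}.
It also appears in the reconstruction of a regular matroid from its flow lattice by Su and Wagner~\cite{SW}.
\item Our conflict relation is a variant of the failure of strong compatibility of partitions, a notion of Dress, Moulton, and Steel~\cite{DMS}.
The algorithm for \COL\ adapts to partitions the method for overlap components due to Dahlhaus~\cite{Dah} and Charbit et al.~\cite{Cha}.
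\end{itemize}

\paragraph{Notation.}
We write $x(X):=\sum_{i\in X}x_i$ and $\ell_X(x):=\sum_{i,j\in X,\,i<j}x_ix_j$ for $X\subseteq[n]$, and $A_Q:=\bigcup_{p\in Q}A_p$ for $Q\subseteq[r]$.
Sets are identified with their characteristic vectors, and $X+i$ and $X-i$ denote the addition and deletion of an element.
A family is {\it laminar} if any two members are nested or disjoint.
On $m$ elements it has at most $2m$ members.
A {\it laminar function} is a sum $\sum_{X\in\cL}c(X)\ell_X$ with $\cL$ laminar and $c>0$.
Arithmetic operations and comparisons have unit cost.

\section{Representation by trees}

The edges of a tree carry an arbitrary reference orientation.
A {\it path} has a direction and is identified with its signed incidence vector, so the zero vector is a path.
For positive edge lengths $c$, put $\ip{P}{P'}:=\sum_e c_eP(e)P'(e)$.
Two paths traverse their common edges either all in the same direction or all in opposite directions.
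In particular, $\ip{P}{P'}\ne0$ if and only if they share an edge.

\subsection{Representation theorem}

Fix a {\it root} $\rho_p\in A_p$ in each block.
The {\it reduced coefficients} of $f$ are
\[
b_{ij}:=a_{ij}-a_{i\rho_q}-a_{\rho_pj}+a_{\rho_p\rho_q}\qquad(i\in A_p,\ j\in A_q,\ p\neq q),
\]
and those of any quadratic polynomial are defined in the same way.
They are mixed second differences of values on $U$.
Putting $b_{ij}:=0$ within blocks, we have on $U$
\[
\sum_{i<j}(a_{ij}-b_{ij})x_ix_j=\sum_p\sum_{i\in A_p}\Bigl(\sum_{q\ne p}a_{i\rho_q}\Bigr)x_i-\sum_{p<q}a_{\rho_p\rho_q}.
\]
Hence two quadratic polynomials differ on $U$ by an affine function if and only if they have the same reduced coefficients.
The affine function is then computable in $O(n^2)$ time.

Let $T$ be a tree with positive lengths $c$, let $Q\subseteq[r]$, and let $\tau:A_Q\to V(T)$.
For $i\in A_p$ let $P_i$ be the path from $\tau(\rho_p)$ to $\tau(i)$.
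Let $T_p$ be the subtree spanned by $\tau(A_p)$.
We call $(T,c,\tau)$ a {\it model of $Q$} if
\begin{equation}\label{eq:model}
b_{ij}=\ip{P_i}{P_j}\quad\text{for all $i,j\in A_Q$ in different blocks.}
\end{equation}
Root $T$ anywhere, and let $X_e$ be the set of elements mapped below $e$.
Then
\[
g_Q:=\sum_ec_e\ell_{X_e}
\]
is a laminar function whose reduced coefficients are $\ip{P_i}{P_j}$, and every laminar function on $A_Q$ arises in this way.
If $T$ has $O(|A_Q|)$ edges, then $O(|A_Q|^2)$ time suffices to compute all distances in $T$.
From these we can check~\eqref{eq:model} and compute the coefficients of $g_Q$ within the same bound.

We use two results of~\cite{HIMZ}.
A laminar function restricted to the sets of a fixed cardinality is M-convex, and so is an affine function restricted to $U$~\cite[Lemma~2.1]{HIMZ}.
If $F$ is quadratic M${}_2$-representable, then $f$ is a laminar function plus an affine function on $U$~\cite[Theorem~2.3]{HIMZ}.
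Together they give the following.

\begin{thm}[\cite{HIMZ}]\label{thm:HIMZ}
$F$ is quadratic M${}_2$-representable if and only if $[r]$ has a model.
As summands one can then take $g_{[r]}$ restricted to $x([n])=r$ and the affine function $f-g_{[r]}$ on $U$.
\end{thm}

The {\it interaction graph} $G$ has vertex set $[r]$, with $p$ and $q$ adjacent if $b_{ij}\neq0$ for some $i\in A_p$ and $j\in A_q$.
In a model, $p$ and $q$ are adjacent if and only if $T_p$ and $T_q$ share an edge.
A {\it piece} is a biconnected component of $G$, that is, a maximal 2-connected subgraph or a bridge.
We identify a piece with its vertex set.

Let $K$ be a piece containing $p$.
Define a partition $\cP_{p,K}$ of $A_p$ by placing $i$ and $i'$ in the same class if $b_{ij}=b_{i'j}$ for all $j\in A_{K-p}$.
It has at least two classes.
Its {\it root class} is the class of $\rho_p$, on which these $b_{ij}$ vanish.
Let $S_{p,K}$ be the union of the other classes.
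Distinct pieces $K,K'$ containing $p$ {\it conflict} if there are no $C\in\cP_{p,K}$ and $C'\in\cP_{p,K'}$ with $C\cup C'=A_p$.
The {\it conflict graph} $\Gamma$ has the pieces as vertices and the conflicting pairs as edges.

Suppose that each piece is given a color $1$ or $2$.
Let $\cQ_k$ be the partition of $[r]$ into the connected components of the spanning subgraph of $G$ formed by the pieces of color $k$.

\begin{thm}\label{thm:rep}
$F$ is weakly quadratic M${}_2$-representable if and only if every piece has a model and $\Gamma$ is bipartite.
In this case, for every proper $2$-coloring of $\Gamma$, all members of $\cQ_1$ and $\cQ_2$ have models.
\end{thm}

We prove this theorem in Sections~\ref{sec:nec} and~\ref{sec:suf}.

\begin{exmp}\label{ex:strict}
Let $D_1=D_2=D_3=\{1,2,3\}$, and let $F$ count how many of the equalities $X_1=X_2$ and $X_2=X_3$ hold.
The pieces are $\{1,2\}$ and $\{2,3\}$.
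Each has a model, since its cost is a sum of functions $\ell_X$ over three disjoint pairs $X$.
Both pieces partition $A_2$ into three singletons, so they conflict.
Thus $F$ is weakly quadratic M${}_2$-representable.
By Lemma~\ref{lem:noconflict} below, $\{1,2,3\}$ has no model, so $F$ is not quadratic M${}_2$-representable.
\end{exmp}

\begin{remark}\label{rem:open}
For Boolean variables let
$F:=\frac12(|X_1-X_2|+|X_2-X_3|+|X_3-X_4|-|X_1-X_4|)$.
Regard assignments as subsets of $[4]$.
Then $F=0$ on $\emptyset,1,12,123,1234,234,34,4$, and $F=1$ elsewhere.
These eight sets index exactly the nonzero principal minors of
\[
\begin{pmatrix}1&1&0&1\\1&0&1&0\\1&0&0&1\\1&1&1&1\end{pmatrix},
\]
and every other set differs from one of them in a single element.
Represent $X_p=0$ by the $p$th unit vector and $X_p=1$ by the $p$th column of this matrix.
Then $f=4-\mathrm{rank}$ on $U$.
The function $4-\mathrm{rank}$ is M-convex on the $4$-element sets~\cite{Shi}, so $f$ is a sum of two M-convex functions.

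However, the only piece, a $4$-cycle, has no model.
In a model no edge would lie on three of the four nonzero paths.
One common edge for each adjacent pair would then give, up to sign, the rows $(1,-1,0,0)$, $(0,1,-1,0)$, $(0,0,1,-1)$, $(1,0,0,1)$ of the edge-path incidence matrix.
Their determinant is $2$, whereas network matrices are totally unimodular.
\end{remark}

\subsection{Three subproblems}

\begin{description}
\item[\underline{\DECOMP}]
\item[Given:] Reduced coefficients for which $[r]$ has a model.
\item[Problem:] Find a set $\Sigma\subseteq\{0,\pm1\}^n$ of at most $2n$ vectors, each with support meeting at least two blocks, and positive weights $c$ on $\Sigma$.
Some model of $[r]$ must have edge set $\Sigma$, lengths $c$, and paths given by $P_i(\xi)=\xi(i)$ for $\xi\in\Sigma$.
\end{description}
\begin{description}
\item[\underline{\LAM}]
\item[Given:] An output $\Sigma$ of \DECOMP.
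\item[Problem:] Find a tree with edge set $\Sigma$ and a map $\tau$ such that $P_i(\xi)=\xi(i)$ for all $i$ and $\xi$.
\end{description}
\begin{description}
\item[\underline{\COL}]
\item[Given:] Reduced coefficients for which $\Gamma$ is bipartite.
\item[Problem:] Find a proper 2-coloring of $\Gamma$.
\end{description}
The first two are matrix forms of the subproblems of~\cite{HIMZ}.
A cut $X$ there corresponds to the vector $\xi(i)=|X\cap\{i\}|-|X\cap\{\rho_p\}|$ ($i\in A_p$).
Sections~\ref{sec:dec}--\ref{sec:col} solve each subproblem in $O(n^2)$ time.

On an input that violates the stated assumption, we stop an algorithm as soon as it exceeds its time bound or cannot carry out a step, and we answer ``no.''
We answer ``yes'' only after checking~\eqref{eq:model}.
Thus \DECOMP\ followed by \LAM\ finds a model of a given $Q$, or shows that there is none, in $O(|A_Q|^2)$ time.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:weak}]
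For Theorem~\ref{thm:main}, apply this procedure to $Q=[r]$ and use Theorem~\ref{thm:HIMZ}.
For Theorem~\ref{thm:weak}, solve \COL\ and apply the procedure to every member of $\cQ_1$ and $\cQ_2$.
This takes $O(n^2)$ time, because each $\cQ_k$ is a partition.
If $F$ is representable, all models are found by Theorem~\ref{thm:rep}.
Conversely, if all models are found, Lemma~\ref{lem:summands} provides the summands.
Strictness is Example~\ref{ex:strict}, and the lower bounds are Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
Use the representation of Lemma~\ref{lem:summands}.
Direct the tree of each $Q\in\cQ_1$ away from its root, and give that root supply $|Q|$.
Direct the tree of each $Q\in\cQ_2$ toward its root, and give that root demand $|Q|$.
A flow of $k$ units on a tree edge $e$ costs $c_e\binom k2$.
For each $i\in[n]$, add an arc of capacity one from its position in the first forest to its position in the second.
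Its cost is the coefficient of $x_i$ in the affine term.

Integral feasible flows correspond to the points of $U$, and their cost is $f$ up to a constant.
The network is acyclic, has size $O(n)$, and has convex costs.
Successive shortest paths solve it with $r$ unit augmentations, each taking $O(n\log n)$ time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}: Necessity}\label{sec:nec}

The exchange axiom shows that an M-convex function $g$ on $\{0,1\}^V$ stays M-convex when some variables are fixed at feasible values, or when $g$ is restricted to a face of $\conv\dom g$.
We also use the following standard fact.
\begin{itemize}
\item[(S)] If $x(X)$ is constant on $\dom g$ and $Y:=V\setminus X$, then $\dom g$ is the product of its projections to $X$ and $Y$, and $g(x)=\varphi(x|_X)+\psi(x|_Y)$ for some $\varphi,\psi$.
\end{itemize}
Indeed, the matroid is then a direct sum.
For one exchange inside $X$ and one inside $Y$, the exchange axiom forces the mixed second difference of $g$ to vanish.
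Since any two bases are joined by exchanges, (S) follows.

The next lemma lets us apply the tree-metric description of~\cite{HM} to our summands.

\begin{lem}\label{lem:laminar}
Let $g$ be a weakly quadratic M-convex function on $\{0,1\}^V$ with matroid $M$.
On $\dom g$, it is the sum of an affine function and of one laminar function on each connected component of $M$.
\end{lem}

\begin{proof}
We use induction on $|V|$.
By (S) we may assume that $M$ is connected.
The connectivity function of $M$ is $\lambda(X)=\max x(X)-\min x(X)$, where $x$ ranges over the bases.

Suppose first that $\lambda(X)=1$ for some $X$ such that $X$ and $Y:=V\setminus X$ both have at least two elements.
Then $x(X)\in\{k,k+1\}$ for some $k$.
Apply (S) to these two faces.
Their projections to $X$ are disjoint, and so are their projections to $Y$.
Hence $g(x)=\varphi(x|_X)+\psi(x|_Y)$ on all of $\dom g$.

Some exchange leads from one face to the other.
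So there are $R\subseteq Y$ and $l\in Y\setminus R$ such that $R$ and $R+l$ are $Y$-parts of bases in the two faces.
Fix the variables in $Y-l$ according to $R$.
This gives a weakly quadratic M-convex function on $X+l$ whose domain projects onto all $X$-parts of bases.
On that domain $x_l=k+1-x(X)$, and the function is $\varphi(x|_X)$ plus an affine function of $x_l$.
By induction it is a laminar function plus an affine function.
Replace each member containing $l$ by its complement in $X+l$.
This preserves laminarity and changes only the affine term.
Thus $\varphi$ is a laminar function on $X$ plus an affine function.
The same holds for $\psi$ on $Y$, and the union of the two families is laminar.

Now suppose that there is no such $X$, and let $a'_{ij}$ be the quadratic coefficients of $g$.
Tutte's linking theorem~\cite{Tut} states that, for disjoint $X_0,Y_0\subseteq V$, there is a minor on $X_0\cup Y_0$ in which the connectivity of $X_0$ is $\min\{\lambda(X)\mid X_0\subseteq X\subseteq V\setminus Y_0\}$.
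For $X_0=\{i,j\}$ and $Y_0=\{k,l\}$ this minimum is $2$, so both pairs are bases of the minor.
Hence $R+i+j$ and $R+k+l$ are bases of $M$ for some $R\subseteq V\setminus\{i,j,k,l\}$.
The exchange axiom for these bases gives
\[
a'_{ij}+a'_{kl}\ge\min\{a'_{ik}+a'_{jl},\ a'_{il}+a'_{jk}\}.
\]
When this holds for all distinct $i,j,k,l$, there are reals $\beta_i$ such that the numbers $a'_{ij}-\beta_i-\beta_j$ are the coefficients of a laminar function (\cite{HM}; see also~\cite[Lemmas~2.5 and~2.6]{HIMZ}).
Finally, $\sum_{i<j}(\beta_i+\beta_j)x_ix_j$ is linear on sets of fixed cardinality.
\end{proof}

\begin{lem}\label{lem:noconflict}
If $Q$ has a model, then no two pieces contained in $Q$ conflict.
\end{lem}

\begin{proof}
Let $K,K'\subseteq Q$ be distinct pieces containing $p$.
Since $K-p$ is connected, $R:=\bigcup_{q\in K-p}T_q$ is a subtree.
Define $R'$ from $K'$ in the same way.
No edge of $G$ joins the disjoint sets $K-p$ and $K'-p$, so $R$ and $R'$ are edge-disjoint.
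We have $b_{ij}-b_{i'j}=\ip{P_i-P_{i'}}{P_j}$, where $P_i-P_{i'}$ is the path from $\tau(i')$ to $\tau(i)$.
Thus $i,i'\in A_p$ lie in one class of $\cP_{p,K}$ if and only if they are mapped to one component of $T-E(R)$.

Let $C$ be the set of elements of $A_p$ mapped to the component of $T-E(R)$ that contains $R'$.
Define $C'$ symmetrically.
If $i\notin C$, then $\tau(i)$ is strictly closer to $R$ than to $R'$.
If $i\notin C'$, the opposite holds.
Hence $C\cup C'=A_p$.
Neither set equals $A_p$, so both are nonempty, and they are classes of the respective partitions.
\end{proof}

For partitions $\cQ_1,\cQ_2$ of $[r]$, let $B(\cQ_1,\cQ_2)$ be the bipartite multigraph with sides $\cQ_1$ and $\cQ_2$ in which edge $p\in[r]$ joins the two members containing $p$.

\begin{proof}[Proof of Theorem~\ref{thm:rep} (only-if part)]
Let $f=f_1+f_2$ with weakly quadratic M-convex summands, and let $z$ be the average of the points of $U$.
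Let $\Phi_k$ be the smallest face of $\conv\dom f_k$ containing $z$.
It contains $U$, and it is the base polytope of a matroid $M_k$.
Its affine hull is given by the equations $x(X)=z(X)$ for the connected components $X$ of $M_k$.
As these equations hold on $U$, the components are the sets $A_Q$ with $Q$ in some partition $\cQ_k$ of $[r]$.

We claim that $B:=B(\cQ_1,\cQ_2)$ is a forest.
Suppose that $p_1,\dots,p_{2s}$ are the edges of a cycle, and put $d:=\sum_t(-1)^t\chi_{\rho_{p_t}}$.
Then $d(A_Q)=0$ for every node $Q$.
Since $z$ is relatively interior to both faces, $z+\epsilon d\in\Phi_1\cap\Phi_2$ for small $\epsilon>0$.
But the intersection of two base polytopes is the convex hull of the common bases~\cite{Edm}.
So $z+\epsilon d\in\conv U$, which contradicts $d(A_{p_1})\neq0$.

Apply Lemma~\ref{lem:laminar} to the restriction of $f_k$ to $\Phi_k$.
On $U$, the function $f$ becomes an affine function plus one laminar function on $A_Q$ for each node $Q$ of $B$.
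Two nodes of $B$ have at most one element of $[r]$ in common.
Comparing reduced coefficients, we see that every node has a model and that every edge of $G$ lies in exactly one node.

Going around a cycle of $G$, the nodes containing its edges trace a closed walk in $B$ that repeats no edge.
This walk must be trivial.
Hence each piece lies in a single node, and therefore has a model.
Color the piece $k$ if this node is on side $\cQ_k$.
Two pieces with the same color and a common vertex lie in the same node.
By Lemma~\ref{lem:noconflict}, this is a proper coloring of $\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}: Sufficiency}\label{sec:suf}

\begin{lem}\label{lem:summands}
Color the pieces arbitrarily with $1$ and $2$, and suppose that all members of $\cQ_1$ and $\cQ_2$ have models.
Let $f_k$ be the restriction of $\sum_{Q\in\cQ_k}g_Q$ to $\{x\mid x(A_Q)=|Q|\ (Q\in\cQ_k)\}$.
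Then $f_1$ and $f_2$ are weakly quadratic and M-convex, and $f=f_1+f_2+h$ for an affine function $h$, which can be absorbed into $f_2$.
\end{lem}

\begin{proof}
Each $f_k$ is a direct sum of M-convex functions.
Let $\kappa$ be the number of components of $G$.
Every cycle of $G$ is monochromatic, so spanning forests of the two colors together form a spanning forest of $G$.
This gives $(r-|\cQ_1|)+(r-|\cQ_2|)=r-\kappa$.
Thus $B(\cQ_1,\cQ_2)$ has $r+\kappa$ nodes, $r$ edges, and $\kappa$ components, and it is a forest.

If $x\in\dom f_1\cap\dom f_2$, the numbers $x(A_p)-1$ on the edges of this forest sum to zero at every node, so they all vanish.
Hence $\dom f_1\cap\dom f_2=U$.
Distinct $p$ and $q$ lie together in at most one node, and in exactly one if they are adjacent.
So $f_1+f_2$ has the same reduced coefficients as $f$.
\end{proof}

Fix $p$.
Order the pieces containing $p$ as $K_1,\dots,K_k$, and write $\cP_t:=\cP_{p,K_t}$ and $S_t:=S_{p,K_t}$.
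The {\it standard order} lists them by nonincreasing $|S_t|$, with ties broken by nondecreasing $|\cP_t|$.

\begin{lem}\label{lem:order}
Let $s<t$ in the standard order.
Then $K_s$ and $K_t$ do not conflict if and only if $S_t$ lies within one class of $\cP_s$.
\end{lem}

\begin{proof}
A class containing $S_t$ covers $A_p$ together with the root class of $\cP_t$.
Conversely, let $C\in\cP_s$ and $C'\in\cP_t$ cover $A_p$.
If $C'$ is the root class, then $S_t\subseteq C$.
Otherwise $C$ is the root class, and $S_s\subseteq C'\subseteq S_t$.
The order then forces $S_s=C'=S_t$ and $|\cP_s|\le|\cP_t|=2$.
So $S_t$ is a class of $\cP_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep} (if part and last assertion)]
Under a proper coloring, each $Q\in\cQ_k$ is a single vertex or induces a connected union of pairwise nonconflicting pieces.
By Lemma~\ref{lem:summands}, it suffices to show that any such $Q$ has a model.
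We use induction on the number of pieces, the case of at most one piece being clear.

Let $p$ lie in at least two pieces of $G[Q]$, and let $K$ be the last of them in the standard order.
Let $Q''$ consist of $p$ and the component of $G[Q]-p$ containing $K-p$.
Put $Q':=(Q\setminus Q'')+p$.
By induction, $Q'$ and $Q''$ have models $(T',c',\tau')$ and $(T'',c'',\tau'')$.
Choose $i_0\in S:=S_{p,K}$.
By Lemma~\ref{lem:order}, $b_{ij}=b_{i_0j}$ for $i\in S$ and $j\in A_{Q'-p}$.
Also $b_{ij}=0$ for $i\in A_{Q'}\setminus S$ and $j\in A_{Q''-p}$.

Glue the two trees by identifying $\tau'(i_0)$ with $\tau''(\rho_p)$.
Use $\tau''$ on $S\cup A_{Q''-p}$ and $\tau'$ elsewhere.
The path of $i\in S$ becomes $P'_{i_0}+P''_i$, and every other element keeps its path in the tree where it is placed.
The equalities above now give~\eqref{eq:model}.
\end{proof}

\section{Algorithm for \DECOMP}\label{sec:dec}

\subsection{Outline}

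For the analysis, fix a model $(T,c,\tau)$ of $[r]$.
The algorithm does not know it.
Contracting edges if necessary, we assume that every edge lies in at least two of the subtrees $T_p$.

The {\it type} of an edge $e$ on $Q$ is the vector $(P_i(e))_{i\in A_Q}$.
Its nonzero entries within one block are equal.
Consider the types on $Q$ whose support meets at least two blocks.
Let $\Sigma_Q$ contain one representative of each such type up to sign.
For $\xi\in\Sigma_Q$, let $c_Q(\xi)$ be the total length of the edges of type $\pm\xi$.
Different members of $\Sigma_Q$ come from edges that split $A_Q$ differently, so $|\Sigma_Q|\le 2|A_Q|$.

Keep one suitably oriented edge for each $\xi\in\Sigma_Q$ and contract all other edges.
In the resulting tree, the columns of the matrix with rows $\Sigma_Q$ are paths.
For $Q=[r]$, this tree with lengths $c_{[r]}$ is a model.
So it suffices to compute $(\Sigma_{[r]},c_{[r]})$, which we do by divide and conquer.

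A {\it realization} of a $\{0,\pm1\}$-matrix is a tree whose edges are the rows and in which every column is a path.

\begin{thm}[\cite{Fuj,BW,BC}]\label{thm:GR}
If a matrix with $O(m)$ rows and columns has a realization, then one can be found in $O(m^2)$ time.
\end{thm}

The algorithms of~\cite{Fuj,BW} realize the support of the matrix in $O(\nu\,\alpha(\nu,m))=O(m^2)$ time, where $\nu$ is the number of nonzeros and $\alpha$ is the two-parameter inverse Ackermann function.
By Camion's theorem, a totally unimodular signing is unique up to negating rows and columns.
So the orientations are found by one search through the nonzeros~\cite{BC}.

If $\ip{P}{P'}>0$, let $P\wedge P'$ be the common subpath with its common direction.
For $h\in(0,+\infty]$ define
\[
\mu_h(s,t):=\begin{cases}\min\{h,s,t\}&\text{if }s,t>0,\\-\min\{h,-s,-t\}&\text{if }s,t<0,\\0&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{lem:meet}
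Let $P,P',R$ be paths with $h:=\ip{P}{P'}>0$.
Then
\[
\ip{P\wedge P'}{R}=\mu_h(\ip PR,\ip{P'}R).
\]
If $P$ and $P'$ have the same first vertex or the same last vertex, then $h$ may be replaced by $+\infty$.
\end{lem}

\begin{proof}
Let $I:=P\wedge P'$ run from $u$ to $v$.
Call the parts of $P$ and $P'$ before $u$ and after $v$ the outer parts.
They are pairwise edge-disjoint.

Suppose that $R$ has no edge of $I$.
If $R$ shares edges with both $P$ and $P'$, it passes at $u$ or $v$ from an outer part of one to an outer part of the other.
It then follows one of the two paths and opposes the other.
So both sides of the formula are zero.

Otherwise, reversing $R$ if necessary, we have $0<w:=\ip IR\le\min\{h,\ip PR,\ip{P'}R\}$.
At each end of $I$, the path $R$ can continue along at most one outer part.
So if both $\ip PR$ and $\ip{P'}R$ exceed $w$, then $R$ continues along outer parts at both ends, and $w=h$.
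This cannot happen if $P$ and $P'$ have the same first or last vertex, since one end of $I$ then has no outer part.
\end{proof}

The lemma also gives the lower bound.

\begin{prop}\label{prop:lower}
For Boolean domains and $r\ge4$, a deterministic algorithm for either testing problem reads at least $\binom r2$ cost entries in the worst case.
\end{prop}

\begin{proof}
The instance $\sum_{p<q}X_pX_q$ has a model with one edge.
Change one entry, say $F_{12}(1,1)$, to $-1$.
Suppose that there is still a model, and let $R_p$ be its path from value $0$ to value $1$ of variable $p$.
The path $R_3\wedge R_4$ has length $1$.
By Lemma~\ref{lem:meet}, both $R_1$ and $R_2$ follow all of it, which contradicts $\ip{R_1}{R_2}=-1$.
Since $[r]$ is a single piece, the changed instance is representable in neither sense.
Hence every entry $F_{pq}(1,1)$ must be read.
\end{proof}

\subsection{Case of one block}

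The type on $\{p\}$ of an edge of $T_p$ is $\pm1_C$ for a nonempty set $C\subseteq A_p-\rho_p$, where $1_C$ is its characteristic vector.
These sets form a laminar family $\cC_p$.

\begin{lem}\label{lem:clusters}
The family $\cC_p$, with its inclusion forest, can be computed in $O(n_pn)$ time.
\end{lem}

\begin{proof}
Let $j\notin A_p$.
For $i\in A_p$, let $\pi(i)$ be the position along $P_j$ of the vertex of $P_j$ nearest to $\tau(i)$.
Then $b_{ij}=\pi(i)-\pi(\rho_p)$.
Therefore the members of $\cC_p$ given by edges of $P_j$ are exactly the nonempty sets
\begin{equation}\label{eq:level}
\{i\in A_p\mid \sigma b_{ij}\ge t\}\qquad(\sigma=\pm1,\ t>0).
\end{equation}
Every edge of $T_p$ lies on some $P_j$ with $j\notin A_p$, so all of $\cC_p$ arises in this way.

We collect these sets without sorting.
Maintain the subfamily $\cC$ found so far.
For each pair $(j,\sigma)$ put $w(i):=\max\{0,\sigma b_{ij}\}$, and let $i^*$ maximize $w$.
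Let $C_1\subsetneq\dots\subsetneq C_k$ be the members of $\cC\cup\{A_p\}$ containing $i^*$, and let $C_0:=\emptyset$.
Every nonempty set~\eqref{eq:level} contains $i^*$, so it is comparable with every $C_s$.
Hence one of these sets is missing from $\cC$ if and only if $w$ is nonconstant on some $C_s\setminus C_{s-1}$.
In that case, taking $t$ to be the maximum of $w$ on this difference gives a missing set.
Insert it, and repeat until none is missing.

Each test and each insertion takes $O(n_p)$ time.
There are at most $2n+|\cC_p|$ tests.
\end{proof}

\subsection{Case of several blocks}

Let $m:=|A_Q|$, and put
\[
\Theta_Q:=\Sigma_Q\cup\{1_C\mid C\in\cC_p,\ p\in Q\}\subseteq\{0,\pm1\}^{A_Q}.
\]
Then $|\Theta_Q|\le4m$, and every nonzero type on $Q$ equals $\pm\xi$ for exactly one $\xi\in\Theta_Q$.
Define a vector $\varepsilon_\xi$ on the edges of $T$ by $\varepsilon_\xi(e):=\pm1$ if $e$ has type $\pm\xi$ on $Q$, and $\varepsilon_\xi(e):=0$ otherwise.
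For $\xi=1_C$ this vector may be zero.

For $\xi\in\Theta_Q$, the paths $\xi(i)P_i$ with $i\in\supp\xi$ all traverse some edge in the same direction.
Let $I_\xi$ be their common subpath.
For $\sigma=\pm1$, we have $I_\xi(e)=\sigma$ exactly when the type of $e$ agrees with $\sigma\xi$ on $\supp\xi$.
Thus
\begin{equation}\label{eq:Lambda}
I_\xi=\sum_{\xi'\in\Theta_Q}\Lambda_Q(\xi,\xi')\,\varepsilon_{\xi'},\qquad
\Lambda_Q(\xi,\xi'):=\begin{cases}\sigma&\text{if $\xi'=\sigma\xi$ on $\supp\xi$, $\sigma=\pm1$},\\0&\text{otherwise.}\end{cases}
\end{equation}
If $\Theta_Q$ is ordered by support size, then $\Lambda_Q$ is triangular with unit diagonal.
In the next two lemmas we assume that $\Sigma_Q$ and the families $\cC_p$ are known.

\begin{lem}\label{lem:witness}
In $O(m^2)$ time one can find, for every $\xi\in\Theta_Q$, elements $i,j\in\supp\xi$ and a value $h\in(0,+\infty]$ such that $I_\xi=\xi(i)P_i\wedge\xi(j)P_j$ and
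\begin{equation}\label{eq:witness}
\ip{I_\xi}{R}=\mu_h\bigl(\xi(i)\ip{P_i}R,\ \xi(j)\ip{P_j}R\bigr)\quad\text{for every path $R$ of $T$.}
\end{equation}
\end{lem}

\begin{proof}
For $\xi=1_C$, choose $i,j\in C$, possibly equal, such that no smaller member of $\cC_p$ contains both.
Such elements exist by laminarity.
The paths $P_i$ and $P_j$ start at the same vertex, so we can take $h=+\infty$.

For $\xi\in\Sigma_Q$, start with any $i,j\in\supp\xi$ in different blocks and scan the other elements $k$ of the support.
We maintain that $\xi(i)P_i\wedge\xi(j)P_j$ is the common subpath of all paths seen so far.
Consider the pairs in $\{i,j,k\}$ whose two elements lie in different blocks.
By Lemma~\ref{lem:meet}, the length of the common subpath for $i,j,k$ is the least value of $|b|$ on these pairs.
Here a pair within one block can be ignored, because its two paths have the same first or the same last vertex.
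A pair attaining the minimum therefore has exactly this common subpath, and it replaces $(i,j)$.
At the end put $h:=|b_{ij}|$.
Each $\xi$ takes $O(m)$ time.
\end{proof}

\begin{lem}\label{lem:solve}
After $O(m^2)$ preprocessing, any system $\Lambda_Qy=w$ can be solved in $O(m)$ time.
\end{lem}

\begin{proof}
Using Theorem~\ref{thm:GR}, find any realization $T'$ of the matrix with rows $\Sigma_Q$.
Let $\xi\in\Theta_Q$, and let $i,j$ be given by Lemma~\ref{lem:witness}.
Every $\xi'\in\Sigma_Q$ is, up to sign, the type of an edge of $T$.
Hence, for $\sigma=\pm1$, we have $\Lambda_Q(\xi,\xi')=\sigma$ if and only if $\xi(i)\xi'(i)=\xi(j)\xi'(j)=\sigma$.
So row $\xi$ of $\Lambda_Q$, restricted to $\Sigma_Q$, is the common subpath of two paths of $T'$, or is zero.
Compute its first vertex $u_\xi$ and last vertex $v_\xi$ in $O(m)$ time, taking $u_\xi=v_\xi$ for a zero row.

Write the unknowns on $\Sigma_Q$ as differences of a potential $\phi$ on $V(T')$, so that $y(\xi')=\phi(\mathrm{head}\ \xi')-\phi(\mathrm{tail}\ \xi')$.
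The system becomes
\begin{align}
\phi(v_\xi)-\phi(u_\xi)&=w(\xi)&&(\xi\in\Sigma_Q),\label{eq:pot}\\
\phi(v_\xi)-\phi(u_\xi)+\sum_{C'\in\cC_p,\ C'\supseteq C}y(1_{C'})&=w(\xi)&&(\xi=1_C,\ C\in\cC_p).\label{eq:priv}
\end{align}
The $\Sigma_Q\times\Sigma_Q$ submatrix of $\Lambda_Q$ is nonsingular.
So the $|V(T')|-1$ equations~\eqref{eq:pot} are linearly independent, which means that the pairs $u_\xi v_\xi$ ($\xi\in\Sigma_Q$) form a spanning tree on $V(T')$.
One traversal of that tree determines $\phi$ up to a constant.
Then each sum in~\eqref{eq:priv} is known.
Finally, $y(1_C)$ is the sum for $C$ minus the sum for the parent of $C$, if there is one.
\end{proof}

\begin{description}
\item[Algorithm 1 (for computing $(\Sigma_Q,c_Q)$):]
\item[Step 1:] If $|Q|=1$, output $\Sigma_Q=\emptyset$.
Otherwise split $Q$ into $Q_1$ and $Q_2$ as follows.
If some block has at least $m/3$ elements, let it alone form $Q_1$.
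If not, add blocks to $Q_1$ until $|A_{Q_1}|\ge m/3$.
Run the algorithm on $Q_1$ and on $Q_2$.
\item[Step 2:] Compute $W(\xi,\eta):=\ip{I_\xi}{I_\eta}$ for all $\xi\in\Theta_{Q_1}$ and $\eta\in\Theta_{Q_2}$.
\item[Step 3:] Solve $\Lambda_{Q_1}Z\Lambda_{Q_2}^\top=W$ for $Z$.
\item[Step 4:] Output those of the following vectors whose weight is positive:
\begin{itemize}
\item $(\xi,\ \mathrm{sgn}(Z(\xi,\eta))\,\eta)$ with weight $|Z(\xi,\eta)|$, for $\xi\in\Theta_{Q_1}$ and $\eta\in\Theta_{Q_2}$;
\item $(\xi,0)$ with weight $c_{Q_1}(\xi)-\sum_\eta|Z(\xi,\eta)|$, for $\xi\in\Sigma_{Q_1}$;
\item $(0,\eta)$ with weight $c_{Q_2}(\eta)-\sum_\xi|Z(\xi,\eta)|$, for $\eta\in\Sigma_{Q_2}$.
\end{itemize}
\end{description}

\begin{exmp}
Let $F=3X_1X_2+2X_1X_3+X_1X_4+2X_2X_3+2X_2X_4+X_3X_4$ on Boolean domains with roots $0$.
We omit the root coordinates.
For $Q_1=\{1,2\}$ and $Q_2=\{3,4\}$, both sets $\Theta_{Q_k}$ are $\{11,10,01\}$, and the type $11$ has weights $3$ and $1$, respectively.
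We obtain
\[
W=\begin{pmatrix}1&2&1\\1&2&1\\1&2&2\end{pmatrix},\qquad
Z=\begin{pmatrix}1&1&0\\0&0&0\\0&0&1\end{pmatrix}.
\]
The output is $1111$, $1110$, $0101$, $1100$, each with weight $1$.
\end{exmp}

\begin{thm}
\DECOMP\ can be solved in $O(n^2)$ time.
\end{thm}

\begin{proof}
Compute all $\cC_p$ by Lemma~\ref{lem:clusters}, and run Algorithm~1 on $[r]$.

(Validity).
By~\eqref{eq:Lambda}, $Z(\xi,\eta)=\ip{\varepsilon_\xi}{\varepsilon_\eta}$.
This is the total length of the edges of type $\pm(\xi,\eta)$ on $Q$, minus that of the edges of type $\pm(\xi,-\eta)$.
The two types cannot both occur.
Otherwise, for $i\in\supp\xi$ and $j\in\supp\eta$, the paths $P_i$ and $P_j$ would agree in direction on one common edge and disagree on another.
So the first item of Step~4 lists, with correct weights, all types that are nonzero on both halves.
Every other member of $\Sigma_Q$ is $\pm(\xi,0)$ with $\xi\in\Sigma_{Q_1}$ or $\pm(0,\eta)$ with $\eta\in\Sigma_{Q_2}$.
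Its weight is the remainder computed in Step~4.

(Complexity).
Let $k,l$ be the elements chosen for $\eta$ in Lemma~\ref{lem:witness}.
Two uses of~\eqref{eq:witness} for $\xi$ give $\ip{I_\xi}{P_k}$ and $\ip{I_\xi}{P_l}$ from the reduced coefficients.
One use for $\eta$, with $R=I_\xi$, then gives $W(\xi,\eta)$.
So Step~2 takes $O(m^2)$ time.
Step~3 applies Lemma~\ref{lem:solve} to $O(m)$ columns and then to $O(m)$ rows.
Step~4 scans $Z$ and writes at most $2m$ vectors.
Thus one call takes $O(m^2)$ time apart from the recursion.

A call on a single block takes constant time.
The other recursive calls have size at most $2m/3$, so the squares of their sizes sum to at most $\frac59m^2$.
The total time is therefore $O(n^2)$.
\end{proof}

\section{Algorithm for \LAM}\label{sec:lam}

\subsection{Preliminaries}

Join two blocks if the support of some $\xi\in\Sigma$ meets both.
The connected components of this relation can be treated separately, and their trees can then be glued at one vertex.
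So we assume that there is one component and that it has at least two blocks.

Let $N$ be the matrix with rows $\Sigma$.
We form a matrix $N^+$ whose rows are $\Sigma$ and two new rows $e_p,e'_p$ for each block.
We use the same symbols for the corresponding unit vectors.
The columns of $N^+$ belonging to $p$ are
\[
e_p-e'_p,\qquad P+e_p,\qquad P+e'_p,
\]
where $P$ ranges over the distinct nonzero columns of $N$ indexed by $A_p$.
There is at least one such $P$.
The matrix $N^+$ has $O(n)$ rows and columns.

Consider any realization of $N^+$.
Since $e_p-e'_p$ is a path, the edges $e_p$ and $e'_p$ meet at a vertex $v_p$ that is the head of both or the tail of both.
We call $p$ {\it good} in the first case and {\it bad} in the second.
Let $u_p$ and $u'_p$ be the other ends of $e_p$ and $e'_p$.
The path $P+e'_p$ avoids $e_p$, so the edges of $P$ lie on the same side of $e_p$ as $v_p$.
Consequently $u_p$ is an end of the path $P+e_p$, and $P$ is a path with one end at $v_p$.
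It starts there if $p$ is good, and it ends there if $p$ is bad.

\begin{lem}\label{lem:good}
$N^+$ has a realization in which every block is good.
Any such realization yields a solution of \LAM.
\end{lem}

\begin{proof}
Take a solution of \LAM, which exists by assumption.
Attach $e_p$ and $e'_p$ as pendant edges with head $\tau(\rho_p)$.
This proves the first assertion.
For the second, map $i\in A_p$ to the last vertex of the $i$th column of $N$, viewed as a path starting at $v_p$.
Then contract all the edges $e_p$ and $e'_p$.
\end{proof}

Extend a realization to a digraph $H$ by adding, for each column, an arc from the first to the last vertex of its path.
The circulation space of $H$ is spanned by the vectors (added arc) $-$ (its column), so it depends only on $N^+$.
Conversely, every connected digraph on the same arc set with this circulation space comes from a realization.
Indeed, no nonzero circulation is supported on the row arcs, and each added arc closes a cycle with them.
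So the row arcs form a spanning tree, and the columns are its fundamental paths.

The digraph $H$ is 2-connected as an undirected graph.
To see this, note that every arc lies on a fundamental cycle.
The cycles of one block are linked by the arcs $e_p,e'_p$, and those of different blocks are linked by $\Sigma$.

We use the decomposition of $H$ into triconnected components, which can be computed in linear time~\cite{HT,GM}.
Its {\it members} are cycles, bundles of parallel edges, and simple 3-connected graphs, arranged in a tree.
Adjacent members contain copies of a {\it marker} edge, whose ends form a separation pair of $H$.
Orient the two copies alike.
Then $H$ is recovered by gluing the copies, tail to tail and head to head, and deleting them.
Each member is a minor of $H$ in which its non-marker arcs are retained.

\subsection{Constructing a realization with no bad block}

\begin{lem}\label{lem:member}
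The arcs $e_p$ and $e'_p$ belong to one simple $3$-connected member $J_p$.
\end{lem}

\begin{proof}
Every column containing $e_p$ has $u_p$ as an end.
So $u_p$ is a leaf of the tree, since otherwise it would be a cut vertex of $H$.
The same holds for $u'_p$.
The arcs of $H$ at $u_p$ thus lead to $v_p$, to $u'_p$, and to the far ends of the paths $P$.
These are at least three vertices, and they are all distinct.
Each of them other than $u'_p$ is adjacent to $u'_p$.

The graph $H-\{u_p,u'_p\}$ is connected, because both vertices are leaves of a spanning tree.
Let $w\notin\{u_p,u'_p\}$.
By 2-connectivity, every component of $H-\{u_p,w\}$ contains a neighbor of $u_p$, and hence contains $u'_p$.
So this graph is also connected.
As there are no parallel arcs at $u_p$, this vertex is in no separation pair.
It therefore lies in a single member, together with all its arcs.
That member has a vertex with three distinct neighbors, so it is 3-connected.
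\end{proof}

\begin{lem}\label{lem:same}
If $J_p=J_q$, then $p$ and $q$ are both good or both bad.
\end{lem}

\begin{proof}
Let $H^*$ come from a realization in which every block is good.
Obtain $J:=J_p$ from $H$ by deletions and contractions, and let $J^*$ be the same minor of $H^*$ without isolated vertices.
Deletion restricts the circulation space to vectors vanishing on an arc, and contraction projects it.
So $J$ and $J^*$ have the same circulation space, and hence the same cycles.

By Whitney's theorem~\cite{Whi}, a simple 3-connected graph is determined by the edge sets of its cycles.
Thus $J$ and $J^*$ coincide as undirected graphs with labeled edges.
A circulation supported on a cycle is unique up to scaling.
So the two orientations agree on all edges of a cycle or on none.
Any two edges lie on a common cycle, so $J^*$ is $J$ or its reverse.
In $J^*$ the arcs $e_p,e'_p$ have a common head, and so do $e_q,e'_q$.
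The claim follows.
\end{proof}

\begin{description}
\item[Algorithm 2 (for \LAM):]
\item[Step 1:] Find a realization of $N^+$, and decompose its digraph $H$ into members.
\item[Step 2:] In each member that equals $J_p$ for some bad $p$, reverse all arcs, including the markers.
\item[Step 3:] Glue the members again, tail to tail and head to head.
Output the solution given by Lemma~\ref{lem:good}.
\end{description}

\begin{thm}
Algorithm~2 solves \LAM\ in $O(n^2)$ time.
\end{thm}

\begin{proof}
(Validity).
A circulation of the glued digraph is the same as a choice of circulations in the members whose values on the two copies of each marker sum to zero.
Reversing all arcs of a member negates its incidence matrix, and so preserves its circulation space.
Hence the digraph of Step~3 has the same circulation space as $H$, and it comes from a realization of $N^+$.
Step~2 makes every bad block good.
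By Lemma~\ref{lem:same}, it does not touch $J_q$ for a good block $q$.

(Complexity).
The realization takes $O(n^2)$ time by Theorem~\ref{thm:GR}.
Since $H$ has $O(n)$ arcs, the remaining work is within the same bound.
\end{proof}

\section{Algorithm for \COL}\label{sec:col}

Testing all pairs of pieces for conflict directly may take cubic time.
Instead we compute a subgraph of $\Gamma$ that has the same connected components.
Since $\Gamma$ is bipartite, every proper 2-coloring of such a subgraph is proper for $\Gamma$.

Fix $p$, and let $K_1,\dots,K_k$ be the pieces containing it.
We use the notation of Lemma~\ref{lem:order} and write $t$ for the vertex $K_t$ of $\Gamma$.

\begin{description}
\item[Algorithm 3 (for the conflicts at $p$):]
\item[Step 1:] Compute the partitions, and put them in the standard order.
Number the classes of each partition.
Sort $A_p$ lexicographically by the vectors of class numbers in $\cP_1,\dots,\cP_k$.
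\item[Step 2:] For each $t$, let $i_t$ and $j_t$ be the first and last elements of $S_t$.
Let $\theta(t)$ be the first index at which their vectors differ, or $+\infty$ if there is none.
If $\theta(t)<t$, record the edge $\{\theta(t),t\}$.
\item[Step 3:] For each pair $(i,s)$ with $i\in S_s$, consider the indices $t>s$ with $i\in S_t$, if there are any.
Let $t=t(i,s)$ minimize $\theta(t)$ among them, taking the largest in a tie.
If $\theta(t)<s$, record $\{\theta(t),s\}$ when $i_t,j_t\in S_s$, and record $\{s,t\}$ otherwise.
\end{description}

\begin{prop}\label{prop:col}
Algorithm~3 records only edges of $\Gamma$, and any two conflicting pieces at $p$ are joined by a path of recorded edges.
It runs in $O(n_pn+k^2)$ time.
\end{prop}

\begin{proof}
(Validity).
By the lexicographic order, $\cP_{\theta(t)}$ is the first partition that splits $S_t$.
So Step~2 records conflicts, by Lemma~\ref{lem:order}.
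In Step~3, if $i_t,j_t\in S_s$, then $\cP_{\theta(t)}$ splits $S_s$.
Otherwise $S_t$ meets both $S_s$ and the root class of $\cP_s$.
In both cases the recorded pair conflicts, and $s$ becomes joined to $t(i,s)$.

Now let $s<t$ conflict.
Then $\theta(t)\le s$, and there is some $i\in S_s\cap S_t$.
If $\theta(t)=s$, the edge is recorded in Step~2.
It remains to show that $s$ and $t$ are joined whenever $\theta(t)<s<t$ and $i\in S_s\cap S_t$.
We use downward induction on $s$.
Put $t^*:=t(i,s)$.
Since $\theta(t^*)\le\theta(t)<s$, the index $s$ is joined to $t^*$.
If $t^*=t$, we are done.
If $t^*<t$, then $t^*$ is joined to $t$ by induction.
If $t^*>t$, then $t^*=t(i,t)$ and $\theta(t^*)<t$, so Step~3 joins $t$ to $t^*$.

(Complexity).
We first bound the number of classes.
Consider the pieces of one color in a proper 2-coloring.
By Lemma~\ref{lem:order}, their non-root classes form a laminar family.
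Moreover, a non-root class of $\cP_t$ can repeat an earlier one only if it equals $S_t$.
Hence $\sum_t|\cP_t|=O(n_p+k)$.

We compute $\cP_t$ by refining with the vector $(b_{ij})_{i\in A_p}$ for each $j\in A_{K_t-p}$.
In each class, move the elements whose value differs from that of the first element to a new class, and repeat on the new class.
This takes $O(n_p)$ time for each $j$ and $O(n_p)$ time for each class created.
The sets $A_{K_t-p}$ are disjoint, so the total is $O(n_pn)$.

Ordering the pieces takes $O(k^2)$ time, and radix sort takes $O(kn_p)$ time.
Step~2 takes $O(k(n_p+k))$ time.
Step~3 needs one backward scan of $[k]$ for each $i\in A_p$.
\end{proof}

\begin{thm}
\COL\ can be solved in $O(n^2)$ time.
\end{thm}

\begin{proof}
The graph $G$ and its pieces are found in $O(n^2)$ time.
Run Algorithm~3 for every $p$, and 2-color the recorded subgraph of $\Gamma$.
There are at most $2r$ incidences between vertices and pieces.
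So the bounds in Proposition~\ref{prop:col} sum to $O(n^2+r^2)=O(n^2)$.
\end{proof}

\end{document}
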